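# On Correlated Gaussian Bandits and the Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $k$-armed bandit in which every arm has one of two known Gaussian payoff distributions and the set of good arms is drawn from a prior. In the continuous-time limit we prove that the greedy algorithm is exactly Bayes optimal, for every horizon, whenever the arms are negatively correlated under every posterior. Neither symmetry nor independence is needed, and the optimal regret is given explicitly by a convex program. The same holds for every prior on three arms and for priors built from nested blocks, but not for every prior on four arms. Under geometric discounting we give a necessary and sufficient condition on the prior. Finally, for pulls of fixed size we bound the loss from greed by a factor that does not depend on the number of arms and tends to 1 as the noise grows.

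**Contents**

1. Introduction
2. Correlated arms and optimization
3. Expected regret for any strategy
4. Optimal descents
5. When the greedy algorithm is optimal
6. Previous analyses of greedy strategies
7. Pulls of fixed size
8. Discussion and conclusions

## 1 Introduction

Exact solutions of Bayesian bandit problems are rare. Index theorems need independent arms and geometric discounting. The classical results for dependent arms need a symmetry that exchanges the arms. In optimization neither assumption is natural, since knowledge about a search space is mostly knowledge of how the values of different points are related.

Macready and Wolpert [1] studied two arms carrying two known Gaussians in an unknown order. They proved that the greedy algorithm is optimal when the variances are equal, and they asked for the phase diagram of its optimality. Their explanation was that evidence about one arm is also evidence about the other, so nothing is gained by pulling the arm that looks worse.

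With many arms that explanation breaks down, because some arms are more informative than others. We show that the conclusion survives under a much weaker hypothesis. In continuous time, *if evidence for one arm is never evidence for another, then no strategy beats the greedy algorithm, at any horizon.* Priors of this kind include all determinantal measures, and in particular random spanning trees of arbitrary weighted graphs.

Section 2 describes the problem informally. Section 3 defines strategies and computes the regret of the greedy algorithm for an arbitrary prior. Section 4 studies a deterministic problem, which Section 5 turns into a lower bound for all strategies. Section 6 reviews earlier work, Section 7 treats pulls of fixed size, and Section 8 lists what remains open.

The principal results are Theorems 2 and 3. Theorem 5 gives the phase diagram under geometric discounting. A reader who wants only the statements needs Section 3.1 and the definitions in Sections 4 and 5.

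## 2 Correlated arms and optimization

Think of the arms as the points of a search space whose fitness function takes two values and is observed with noise. The set $S$ of good points is unknown. The prior on $S$ holds everything we know about the landscape, and we wish to spend as little time as possible on bad points.

The greedy algorithm always tries the point most likely to be good. It stays with that point while the evidence improves, so it can switch only when its accumulated evidence reaches a new low. When single pulls are very noisy, the posteriors at these moments follow a deterministic curve, which we call the greedy descent.

Another strategy could do better in two ways. It could follow a different curve, accepting a worse start for a better continuation. It could also sample an unpromising arm briefly, to learn which of the promising ones to prefer. We give one condition on the posterior covariances to exclude each possibility, and then show that negative correlation implies both.

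## 3 Expected regret for any strategy

### 3.1 Notation

The set $S\subseteq\{1,\dots,k\}$ has prior $\mathcal P$. Write $X_i=1_{\{i\in S\}}$, and for $x\in\mathbb R^k$ write $x(S)=x\cdot X=\sum_{i\in S}x_i$. Arms with $X_i=X_j$ almost surely can be merged, so when analyzing strategies we assume there are none.

Good arms pay $N(\mu_1,\sigma^2)$ and bad arms pay $N(\mu_2,\sigma^2)$, with $\mu_1>\mu_2$. Put $d=(\mu_1-\mu_2)/\sigma$ and $\delta=d^2/2$. The log-likelihood ratio of one payoff is $N(\delta,2\delta)$ on a good arm and $N(-\delta,2\delta)$ on a bad one.

We therefore measure time so that a pull lasts $\delta$. Then $m$ pulls make a horizon $T=m\delta$. If $R$ is the expected time spent on bad arms, the expected total payoff is $m\mu_1-(\mu_1-\mu_2)R/\delta$. We call $R$ the regret.

**Definition 1** A *state* is a vector $y\in\mathbb R^k$ of accumulated log-likelihood ratios. Its unnormalized posterior is $\nu_y(S)=\mathcal P(S)e^{y(S)}$. We write $\langle f\rangle=\sum_S\nu_y(S)f(S)$ and
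$$Z(y)=\langle 1\rangle,\qquad Z_i(y)=\partial_iZ(y)=\langle X_i\rangle,\qquad M(y)=\max_iZ_i(y).$$
The arms with $Z_i=M$ are the *leaders*.

Two facts will be used often. First, $Z-Z_j=\nu_y(j\notin S)$ does not depend on $y_j$. Second,
$$(Z_g-Z_i)(y+se_g)=e^s\nu_y(g\in S,\,i\notin S)-\nu_y(i\in S,\,g\notin S). \tag{1}$$
Hence a leader $g$ at $y$ is the only leader at $y+se_g$ for every $s>0$.

Unless stated otherwise, $E$ is expectation under the reference law in which all arms are bad.

**Definition 2** A *strategy* from $y$ consists of progressively measurable rates $u_i(t)\ge0$ with $\sum_iu_i=1$, and a continuous adapted state $y(t)$ with $y(0)=y$. The processes $y_i(t)+\int_0^tu_i$ must be orthogonal martingales with quadratic variations $2\int_0^tu_i$.

This covers every randomized strategy with pulls of any size, as well as strategies that divide their time continuously. Given $S$, the history has density $\exp[(y(t)-y)(S)]$ with respect to the reference law. So the regret from $y$, multiplied by the constant $Z(y)$, is
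$$R(y,T)=E\int_0^T\sum_iu_i(t)\,(Z-Z_i)(y(t))\,dt. \tag{2}$$

A nonincreasing integrable discount schedule is a mixture of horizons. In particular, geometric discounting at rate $r>0$ gives the regret $\int_0^\infty re^{-rT}R(y,T)\,dT$. We always write $r=\lambda(\lambda+1)$ with $\lambda>0$.

**Definition 3** The strategy $\mathcal G_\delta$ picks a leader at times $0,\delta,2\delta,\dots$ and pulls it for time $\delta$. The greedy algorithm is *optimal* if, as $\delta\to0$, the regret of $\mathcal G_\delta$ tends to the infimum of the regret over all strategies.

### 3.2 Descents

**Definition 4** A *descent* is a Lipschitz path $x:[0,\infty)\to\mathbb R^k$ with $x(0)=0$ and, almost everywhere, $x_i'\ge0$ and $\sum_ix_i'=1$. It is *greedy from $y$* if $x'(h)$ is supported on the leaders at $y-x(h)$ for almost every $h$. Equivalently,
$$Z(y-x(h))=Z(y)-\int_0^hM(y-x(v))\,dv\quad\text{for all }h. \tag{3}$$

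A *greedy polygon* is a descent made of straight steps, each along the coordinate of an arm that leads when the step begins.

**Lemma 1** *Greedy descents from $y$ exist, and they all give the same measures $\nu_{y-x(h)}$. Along greedy polygons whose longest step tends to zero, the measures converge to these, locally uniformly in $h$.*

**Proof:** The derivatives of $Z$ at $y-x$, $x\ge0$, are bounded by $Z(y)$. So a greedy polygon with steps at most $\epsilon$ satisfies (3) up to $O(\epsilon h)$. By the Arzelà–Ascoli theorem such polygons have limit points as $\epsilon\to0$, and every limit point is a greedy descent. It remains to prove uniqueness.

Take two greedy descents $x,\tilde x$. For each $S$ put $a=x(h)(S)$, $b=\tilde x(h)(S)$ and $\ell=\int_0^1e^{-ta-(1-t)b}dt$. Let
$$\mathcal D(h)=\sum_S\nu_y(S)\,\ell\,(a-b)^2 .$$
Since $\ell$ is nonincreasing in $h$ and $\ell\cdot(a-b)=e^{-b}-e^{-a}$,
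$$\mathcal D'\le2\sum_S\nu_y(S)(e^{-b}-e^{-a})(a'-b')=2\nabla Z(y-\tilde x)\cdot(x'-\tilde x')+2\nabla Z(y-x)\cdot(\tilde x'-x').$$
Both terms are at most zero, because each descent moves along its own leaders. As $\mathcal D(0)=0$, we have $\mathcal D\equiv0$. ∎

### 3.3 The regret of the greedy algorithm

Under the reference law, the total evidence $B_t=\sum_i(y_i(t)-y_i)$ is a Brownian motion with drift $-1$ and variance $2$ per unit time. We build all the strategies $\mathcal G_\delta$ from one such motion. Let
$$D_t=-\min_{s\le t}B_s,$$
and let $D_t^\delta$ be the same quantity with $s$ restricted to multiples of $\delta$.

By (1), $\mathcal G_\delta$ almost surely keeps its arm until $D^\delta_t$ next increases. So at time $t$ the state differs from $y-x^\delta(D_t^\delta)$ only in the coordinate of the current arm. Here $x^\delta$ is a greedy polygon whose steps are the jumps of $D^\delta$, and the current arm leads at $y-x^\delta(D_t^\delta)$. The integrand in (2) is therefore
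$$(Z-M)\big(y-x^\delta(D^\delta_t)\big).$$

Since $B$ is continuous, the longest step up to time $T$ tends to zero and $D_t^\delta\to D_t$. The integrand is at most $Z(y)$. Lemma 1 and bounded convergence now give our first result.

**Theorem 1** *For every prior and every way of breaking ties, the regret of $\mathcal G_\delta$ tends to*
$$\int_0^TE\big[(Z-M)(y-x(D_t))\big]\,dt, \tag{4}$$
*where $x$ is a greedy descent from $y$.*

Geometric discounting simplifies this. The process $e^{-\lambda B_t-rt}$ is a martingale. By optional stopping, the value of $D$ at an independent exponential time of rate $r$ is exponential with rate $\lambda$. With $z(h)=Z(y-x(h))$, the discounted regret is
$$\frac1r\int_0^\infty\lambda e^{-\lambda h}(z+z')\,dh=J(y;x)-\frac{Z(y)}{\lambda+1},\qquad J(y;x)=\int_0^\infty e^{-\lambda h}z(h)\,dh. \tag{5}$$

The value (5) can be approached for any descent $x$, greedy or not. Suppose first that $x$ uses a single arm on each interval of a grid. At time $t$, pull the arm that $x$ uses at $h=D^\delta_t$. Since $D_t$ has no atoms, the argument above gives the limit (5). Such descents approximate every descent locally uniformly, and $J(y;\cdot)$ is continuous under this convergence.

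## 4 Optimal descents

### 4.1 A static problem

Equation (5) says that a good descent makes $Z$ small quickly. We first ask how small $Z$ can be at one value of $h$.

**Definition 5** For $h\ge0$ let
$$\Phi(y,h)=\min\Big\{Z(y-x):\ x\ge0,\ \sum_ix_i=h\Big\}.$$

This is a convex program. The exponential is strictly convex, so all minimizers $x$ give the same measure $\nu_{y-x}$. By compactness this measure is continuous in $(y,h)$. The first-order conditions say that every minimizer is supported on the leaders at $y-x$.

Write $x=h\theta$ with $\theta$ in the unit simplex. The envelope theorem then shows that $\Phi$ is continuously differentiable, with
$$\partial_j\Phi=Z_j(y-x),\qquad \partial_h\Phi=-M(y-x).$$

**Definition 6** The *gap* of arm $j$ is
$$\gamma_j(y,h)=(M-Z_j)(y-x)=-(\partial_h+\partial_j)\Phi(y,h)\ \ge0 .$$

We shall differentiate a minimizer as $h$, or one coordinate of $y$, varies. In the variables $e^{y_i}$, $e^{-x_i}$ and $e^{-h}$ the problem is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function of one variable is $C^1$ off a finite set [6]. So we may choose the minimizer so that, after removing finitely many parameter values, it is $C^1$ and has a constant set of leaders on each remaining interval. We call these intervals *pieces*.

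### 4.2 Orderly priors

Fix a state with set of leaders $A$. A *contrast* is a random variable $\sum_{i\in A}c_iX_i$ with $\sum_ic_i=0$. Contrasts have mean zero. Let $\Pi$ be the orthogonal projection of $L^2(\nu_y)$ onto the contrasts, and put
$$\bar X=X_g-\Pi X_g\qquad(g\in A).$$
This is the unique affine combination of the leaders that is orthogonal to all contrasts. It does not depend on $g$, and $\langle\bar X\rangle=M$.

**Definition 7** A prior is *orderly* if both of the following hold at every state.

- **(O1)** $\bar X$ is almost surely equal to a convex combination of the $X_i$, $i\in A$.
- **(O2)** $\langle(\Pi X_j)^2\rangle\le\langle\bar X(1-X_j)\rangle$ for every arm $j$.

The left side of (O2) measures how much arm $j$ says about which leader to prefer. For $j\in A$ we have $\Pi X_j=X_j-\bar X$, and both sides equal $M-\langle\bar XX_j\rangle$. So only non-leaders need to be checked.

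**Lemma 2** *Suppose (O1) holds at every state. Then the greedy descent from $y$ satisfies $Z(y-x(h))=\Phi(y,h)$ for all $h$. Moreover, if $g$ leads at $y$ then $\gamma_g(y,h)=0$ for all $h$.*

**Proof:** Let $x(h)$ be a minimizer, and consider a piece with leaders $A$. There $x'\cdot X$ is an affine combination of the leaders. Differentiating $Z_i=Z_l$ for $i,l\in A$ gives $\langle(X_i-X_l)\,x'\cdot X\rangle=0$. Hence $x'\cdot X=\bar X$.

By (O1) there are convex weights $\theta(h)$ on $A$ with $\theta\cdot X=\bar X$. Take those of least Euclidean norm, so that $\theta$ is measurable, and put $\tilde x(h)=\int_0^h\theta$. For $S$ in the support of the prior, $x(h)(S)$ and $\tilde x(h)(S)$ are continuous, vanish at zero, and have the same derivative on every piece. They are therefore equal. Thus $\tilde x$ is a path of minimizers and also a greedy descent. With Lemma 1 this proves the first claim.

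For the second claim, start from $y+se_g$ with $s>0$. There $g$ is the only leader, so $\tilde x_g(h)>0$ for every $h>0$. Minimizers are supported on leaders, so $\gamma_g(y+se_g,h)=0$. Now let $s\to0$. ∎

**Lemma 3** *If (O2) holds at every state, then $e^{-y_j}\gamma_j(y,h)$ is nonincreasing in $y_j$.*

**Proof:** Fix $h$ and let primes denote derivatives in $y_j$ on a piece. Now $x'\cdot X$ is a contrast, and the logarithmic derivative of $\nu_{y-x}$ is $X_j-x'\cdot X$. Differentiating $Z_i=Z_l$ shows that this is orthogonal to all contrasts. Hence $x'\cdot X=\Pi X_j$. For a leader $g$, with everything evaluated at $y-x$,
$$M'=\langle X_g(X_j-\Pi X_j)\rangle=\langle\bar XX_j\rangle,\qquad Z_j'=\langle X_j(X_j-\Pi X_j)\rangle=Z_j-\langle(\Pi X_j)^2\rangle .$$
Therefore
$$\gamma_j-\gamma_j'=\langle\bar X(1-X_j)\rangle-\langle(\Pi X_j)^2\rangle\ge0 .$$
Since $\gamma_j$ is continuous across pieces, the lemma follows. ∎

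## 5 When the greedy algorithm is optimal

### 5.1 Proof of optimality for orderly priors

Define
$$V(y,T)=\int_0^TE\big[(\Phi+\partial_h\Phi)(y,D_t)\big]\,dt. \tag{6}$$
As in (5), its discounted form is
$$V^r(y)=\int_0^\infty re^{-rT}V(y,T)\,dT=\int_0^\infty e^{-\lambda h}\Phi(y,h)\,dh-\frac{Z(y)}{\lambda+1}. \tag{7}$$
Under (O1), Theorem 1 and Lemma 2 show that $V$ is the limiting regret of the greedy algorithm. We must show that no strategy does better, including strategies that follow no descent at all.

Since $\Phi$ need not be twice differentiable, we convolve in $y$ with a smooth probability density supported in a small ball, and mark the result with a tilde. The functions $\Phi$, $|\partial_h\Phi|$ and $\gamma_j$ are at most $Z(y)$. So every $y$-derivative of their smoothed versions is bounded by a constant times $Z(y)$.

The function $\tilde Z$ has the same form as $Z$, with coefficients that tend to $\mathcal P(S)$ as the ball shrinks. In particular $L_j\tilde Z=0$, where $L_j=\partial_j^2-\partial_j$ is the generator for pulling arm $j$. Finally put
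$$\Gamma_j(y)=\int_0^\infty e^{-\lambda h}\gamma_j(y,h)\,dh.$$

**Lemma 4** *For every prior,*
$$(L_j-r)\tilde V^r+\tilde Z-\tilde Z_j=(\lambda+1-\partial_j)\tilde\Gamma_j, \tag{8}$$
$$(L_j-\partial_T)\tilde V+\tilde Z-\tilde Z_j=E\Big[\tilde\gamma_j(y,D_T)+\int_0^{D_T}(1-\partial_j)\tilde\gamma_j(y,h)\,dh\Big]. \tag{9}$$

**Proof:** Integration by parts in $h$ gives
$$(\partial_j+\lambda)\int_0^\infty e^{-\lambda h}\tilde\Phi\,dh=\tilde Z-\tilde\Gamma_j.$$
Also $L_j-r=(\partial_j-\lambda-1)(\partial_j+\lambda)$. By (7), the left side of (8) equals
$$(\partial_j-\lambda-1)(\tilde Z-\tilde\Gamma_j)+\lambda\tilde Z+\tilde Z-\tilde Z_j,$$
and this reduces to the right side.

Both sides of (9) are continuous in $T$ and grow at most linearly. Integrate them against $re^{-rT}dT$. The left side becomes the left side of (8). The right side becomes
$$\int_0^\infty e^{-\lambda h}\big[\lambda\tilde\gamma_j+(1-\partial_j)\tilde\gamma_j\big]dh,$$
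which is the right side of (8). This holds for all $r>0$, so (9) follows from uniqueness of Laplace transforms. ∎

Now let the prior be orderly. The monotonicity in Lemma 3 survives convolution, so $(1-\partial_j)\tilde\gamma_j\ge0$. Hence the right side of (9) is nonnegative for every arm $j$.

Take any strategy and apply Itô's formula to $\tilde V(y(t),T-t)$. The stochastic integral has mean zero, because $EZ(y(t))^2$ is bounded on $[0,T]$. Since $\tilde V(\cdot,0)=0$,
$$\tilde V(y,T)=-E\int_0^T\sum_ju_j\,(L_j-\partial_T)\tilde V\,dt\ \le\ E\int_0^T\sum_ju_j\,(\tilde Z-\tilde Z_j)\,dt .$$
Shrinking the ball gives $V(y,T)\le R(y,T)$. Mixing over horizons, we obtain the following.

**Theorem 2** *For an orderly prior, the greedy algorithm is optimal from every state, for every horizon and every nonincreasing integrable discount schedule. The optimal regret is (6) for horizon $T$ and (7) for geometric discounting.*

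### 5.2 Negatively correlated arms

**Definition 8** A prior is *negatively correlated* if $\mathrm{Cov}(X_i,X_j)\le0$ for all $i\ne j$ under every posterior $\nu_y/Z(y)$.

These are known as Rayleigh measures. They include the strongly Rayleigh measures of [7]. That class contains all product measures and all determinantal measures with a Hermitian kernel, and it is closed under independent products and under conditioning on $|S|$.

Take such a prior, fix a state, and normalize so that $Z=1$. Let $\theta$ minimize $\mathrm{Var}(\theta\cdot X)$ over convex weights on the leaders, and let $v$ be the minimum. The first-order conditions give $\mathrm{Cov}(X_i,\theta\cdot X)\ge v$ for every leader $i$, with equality if $\theta_i>0$. If $\theta_i=0$, negative correlation gives $\mathrm{Cov}(X_i,\theta\cdot X)\le0\le v$.

So equality holds for every leader, and $\theta\cdot X$ is orthogonal to the contrasts. Thus $\bar X=\theta\cdot X$, which is (O1).

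If $j$ is not a leader, then $\mathrm{Cov}(\bar X,X_j)\le0$. Hence
$$\langle\bar X(1-X_j)\rangle\ \ge\ M(1-Z_j)\ \ge\ Z_j(1-Z_j)=\mathrm{Var}(X_j)\ \ge\ \langle(\Pi X_j)^2\rangle .$$
The last step holds because contrasts have mean zero. This is (O2), and we have our main result.

**Theorem 3** *Every negatively correlated prior is orderly. For such a prior, with any number of arms, the greedy algorithm is optimal for every horizon and every nonincreasing integrable discount schedule.*

One consequence resembles a no-free-lunch theorem. Suppose $|S|$ is fixed and every arm is good with the same probability $p=|S|/k$. Jensen's inequality gives $\Phi(0,h)\ge e^{-ph}$, with equality at $x_i=h/k$. So for an orderly prior the optimal regret is
$$V(0,T)=(1-p)\int_0^TEe^{-pD_t}\,dt,$$
which depends only on $p$. For example, let the arms be the edges of a complete graph. The best achievable payoff is the same whether the good arms form a uniform spanning tree or a uniform set of the same size.

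### 5.3 Other orderly priors

Negative correlation is not necessary. We check four further cases, again normalizing so that $Z=1$.

*Three arms.* If there is one leader, then $\Pi=0$ and both conditions are immediate.

If the leaders are 1 and 2, then $\bar X=(X_1+X_2)/2$. Let $a$ be the common probability of $\{X_1>X_2\}$ and $\{X_2>X_1\}$. If $a=0$ then $\Pi=0$. Otherwise let $c_1,c_2\le a$ be the probabilities of the intersections of these events with $\{X_j=0\}$. Then
$$\langle(\Pi X_j)^2\rangle=\frac{(c_1-c_2)^2}{2a}\le\frac{c_1+c_2}2\le\langle\bar X(1-X_j)\rangle.$$

If all three arms lead, only (O1) is needed. The squared distance $\langle(X_i-\bar X)^2\rangle=M-\langle\bar X^2\rangle$ is the same for each $i$. So $\bar X$ is the circumcenter of the triangle $X_1X_2X_3$ in $L^2$. For binary variables $(X_j-X_i)(X_l-X_i)\ge0$, so this triangle has no obtuse angle and contains its circumcenter.

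*Permutation-invariant priors.* Let $\mathcal P(S)$ depend only on $|S|$. These are the priors for which the no-free-lunch theorem holds [8]. Unless all the $X_i$ coincide, the leaders are the arms with the largest $y_i$, and $\nu_y$ is invariant under permuting them. Hence $\bar X$ is their average, and $\Pi X_j=0$ for each non-leader.

*Constant landscapes.* Contrasts and $\bar X(1-X_j)$ vanish when all arms are good and when all are bad. Changing the weights of these two configurations therefore alters neither the leaders nor the two conditions.

*Independent blocks.* Suppose the arms form two independent blocks with orderly priors. If all leaders lie in one block, then $\Pi X_j=0$ for $j$ in the other, and both conditions are inherited.

Otherwise let $\bar X_1,\bar X_2$ be the variables $\bar X$ of the two blocks, with variances $v_1,v_2$. Choose $\alpha\in[0,1]$ with $\alpha v_1=(1-\alpha)v_2$. The contrasts are the orthogonal sum of those of each block and the multiples of $\bar X_1-\bar X_2$. It follows that $\bar X=\alpha\bar X_1+(1-\alpha)\bar X_2$, which gives (O1).

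For $j$ in the first block, let $\pi$ be the left side of (O2) computed within that block. Let $c=\mathrm{Cov}(X_j,\bar X_1)$, and read $c^2/v_1$ as zero if $v_1=0$. Then
$$\langle\bar X(1-X_j)\rangle-\langle(\Pi X_j)^2\rangle=\alpha\big[\langle\bar X_1(1-X_j)\rangle-\pi\big]+(1-\alpha)\big[M(1-Z_j)-\pi-c^2/v_1\big].$$
The first bracket is nonnegative by (O2) for the block. The second is nonnegative because Bessel's inequality gives $\pi+c^2/v_1\le\mathrm{Var}(X_j)\le M(1-Z_j)$. The second block is treated in the same way.

**Theorem 4** *Every prior on at most three arms is orderly, and so is every permutation-invariant prior. Orderly priors are closed under independent products, and under changing the weights of the all-good and all-bad configurations.*

In particular, the greedy algorithm is optimal for hierarchical landscapes in which each region is wholly good, wholly bad, or split into independent subregions of the same kind. These can have strong positive correlations at every scale.

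### 5.4 The phase diagram

We now fix a geometric discount rate and find the exact condition for optimality. Suppose that the greedy algorithm is optimal from every state. By the end of Section 3.3, the greedy descent from any $y$ then minimizes $J(y;\cdot)$ over all descents.

Let $x$ be a greedy descent from $y$, put $J=J(y;x)$, and let $g$ lead at $y$. From $y+se_g$ the greedy descent first moves a distance $s$ along $e_g$ and then follows $x$. By (3), its cost is
$$J+s\big(Z(y)-\lambda J\big)+O(s^2)=J+s\int_0^\infty e^{-\lambda h}M(y-x(h))\,dh+O(s^2).$$
Following $x$ at once would cost
$$J+(e^s-1)\int_0^\infty e^{-\lambda h}Z_g(y-x(h))\,dh .$$
For small $s$ this is cheaper unless $Z_g=M$ all along $x$. So every leader at $y$ remains a leader.

Let $\theta$ be a limit point of $x(h)/h$ as $h\to0$. It is a set of convex weights on the leaders at $y$. Since these stay tied, $\langle(X_i-X_l)\,\theta\cdot X\rangle=0$ for any two of them. Hence $\bar X=\theta\cdot X$, and (O1) holds.

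The optimal regret is therefore $V^r$. Pulling arm $j$ for time $t$ and then playing greedily cannot improve on it, so
$$V^r(y)\le\frac{1-e^{-rt}}r\,(Z-Z_j)(y)+e^{-rt}EV^r(y+B_te_j).$$
Smooth this inequality in $y$ and differentiate at $t=0$. The left side of (8) is then nonnegative. Removing the smoothing, $e^{-(\lambda+1)y_j}\Gamma_j$ is nonincreasing in $y_j$.

Conversely, assume this monotonicity and (O1). Then (8) is nonnegative. Apply the argument of Section 5.1 to $e^{-rt}\tilde V^r(y(t))$, whose mean is $O(e^{-rt})$. It shows that every strategy has regret at least $V^r$, which is the greedy regret. This proves:

**Theorem 5** *Under geometric discounting at rate $\lambda(\lambda+1)$, the greedy algorithm is optimal from every state if and only if (O1) holds at every state and, for each arm $j$,*
$$e^{-(\lambda+1)y_j}\int_0^\infty e^{-\lambda h}\gamma_j(y,h)\,dh\quad\text{is nonincreasing in }y_j .$$

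Four arms suffice for failure. Let $S$ be uniform on
$$\{1\},\ \{2\},\ \{3\},\ \{1,2,4\},\ \{1,3,4\},\ \{2,3,4\},$$
so that arm 4 is the majority vote of the others. All four arms lead at $y=0$, and $\bar X=(X_1+X_2+X_3-X_4)/2\equiv\frac12$. A convex combination equal to $\frac12$ would need $\theta_1=\theta_2=\theta_3=\frac12$, which is impossible. So for every discount rate there is a state from which the greedy algorithm is not optimal. The number three in Theorem 4 cannot be raised.

## 6 Previous analyses of greedy strategies

Feldman [2] proved that the greedy algorithm is optimal for two arms carrying any two known distributions in an unknown order. Rodman [3] extended this to many arms of which one is exceptional. Banks and Sundaram [4] treated independent arms of two types under geometric discounting. The priors in all three papers are negatively correlated. Their results hold for pulls of any size, but they depend on symmetry or independence, and Theorem 3 needs neither.

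Kelley [9] characterized greedy optimality for two Bernoulli arms with a two-point prior. Chen, Lin and Zhang [5] extended Feldman's theorem to general utilities, and they describe the conditions for greedy optimality in wider settings as open. For the different goal of certifying one good arm among independent ones, greed is optimal by [10] and [11]. Slivkins, Xu and Zuo [12] determine when a greedy rule has sublinear regret in structured bandits, which is a much weaker property than Bayes optimality.

Three of our ingredients have precedents. Describing a continuous-time strategy through running minima is familiar from index theory for independent diffusions [13]. When $|S|=1$, Definition 5 is Koopman's search problem, whose solutions are known to be nested in $h$ [14]. Liang, Mu and Syrgkanis [15] derive optimal dynamic attention from nested static optima, under covariance conditions on a Gaussian prior. Their posterior variance evolves deterministically and their samples earn no payoff. Here the posterior is random, and Lemmas 3 and 4 are needed to control strategies that react to it.

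Holland [16] used bandit problems to argue for exploration in genetic algorithms. The authors of [1] objected that the two-armed Gaussian problem does not reward exploration. Theorems 3 and 4 show that this objection does not depend on there being only two arms.

## 7 Pulls of fixed size

The limit in Definition 3 cannot be dropped from Theorem 3. Let exactly one of arms 1 and 2 be good, each with probability $\frac12$. Let arm 3 be independently good with probability $\frac12+\epsilon$, and allow two pulls.

At $\epsilon=0$ the first pull moves the probability of its arm to $\frac12+\xi$, where $\xi$ has mean zero and the same law for each arm. The second pull is then good with probability $\frac12+E|\xi|$ if we began with arm 1. It is good with probability only $\frac12+E\max(\xi,0)$ if we began with arm 3. So for small $\epsilon>0$ the greedy choice of arm 3 is wrong.

We now bound the loss from such effects, for general payoffs. Let good and bad arms have densities $f_1$ and $f_2$, positive on the same set, with $f_1$ having the larger mean. Assume that $K=\int f_2\ln(f_2/f_1)$ is finite. This includes Gaussians with unequal variances. In a tie, the greedy algorithm keeps its current arm.

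On a bad arm, let $\tau$ be the first time that the accumulated log-likelihood ratio is negative, and let $-H$ be its value then. Wald's identity gives $EH=K\,E\tau$.

Let the prior be orderly with $\mathcal P(\emptyset)=0$. Taking $x_i=h/k$ shows that $\Phi(y,h)\le Z(y)e^{-h/k}$, and clearly $\Phi(y,h)\ge Z(y)e^{-h}$. So
$$W(y)=\int_0^\infty\Phi(y,h)\,dh-Z(y)$$
is finite and nonnegative. Definition 6 gives
$$\partial_jW=Z-Z_j-\int_0^\infty\gamma_j(y,h)\,dh. \tag{10}$$

*A lower bound for every strategy.* Regard $W$ as a function of $w=e^{y_j}$. By (10) and Lemma 3, $W-(Z-Z_j)\ln w$ is convex in $w$. A pull of arm $j$ multiplies $w$ by a factor that has mean 1 and mean logarithm $-K$. By Jensen's inequality, it lowers $W$ by at most $K(Z-Z_j)$ on average.

Let $y^{(n)}$ be the state after $n$ pulls, and let $\beta_n$ be the probability that the next pull is on a bad arm. As in (2), $\beta_n$ is the mean of $Z-Z_j$ at $y^{(n)}$ for the arm $j$ chosen. Hence
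$$W(0)\le K(\beta_0+\dots+\beta_{n-1})+EW(y^{(n)}).$$

To bound the last term, put $\beta=1-Z_j/Z$. Descend a distance $\ln(1/\beta)$ along $e_j$, and afterwards descend equally in all coordinates. This shows that $W\le Z\psi(\beta)$, where $\psi(\beta)=\beta\ln(1/\beta)+2k\beta$. Since $\psi$ is concave and $EZ(y^{(n)})=1$, we get $EW(y^{(n)})\le\psi(\beta_n)$. This tends to zero if $\sum\beta_n$ is finite. Therefore $\sum_n\beta_n\ge W(0)/K$.

*An upper bound for the greedy algorithm.* As a minimum of affine functions, $\Phi$ is concave in each $e^{y_j}$, and hence so is $W$. If $g$ leads at $y$, then Lemma 2 and (10) give $\partial_gW=Z-M$. Thus
$$W(y)-W(y-He_g)\ge(1-e^{-H})(Z-M)(y).$$

Under the reference law, the greedy algorithm runs in independent rounds distributed as $(\tau,H)$. A round begun at $y$ ends at $y-He_g$, and it contributes $(Z-M)(y)\,E\tau$ to $\sum\beta_n$. Summing over rounds and using $W\ge0$ gives
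$$\sum_n\beta_n\le\frac{W(0)\,E\tau}{E(1-e^{-H})}.$$
Together the two bounds give our last result.

**Theorem 6** *Let the prior be orderly with $\mathcal P(\emptyset)=0$. Let $N^*$ be the infimum over strategies of the expected total number of pulls on bad arms, and let $N^{\mathcal G}$ be that number for the greedy algorithm. Then*
$$\frac{W(0)}K\ \le\ N^*\ \le\ N^{\mathcal G}\ \le\ \omega\,\frac{W(0)}K,\qquad\omega=\frac{EH}{E(1-e^{-H})}.$$

The factor $\omega$ depends only on the two payoff distributions. For Gaussians of equal variance, $1/\omega$ is Siegmund's overshoot function, which equals $e^{-\rho d}+o(d^2)$ as $d\to0$, with $\rho\approx0.583$ [17]. When the means differ by a tenth of a standard deviation, the greedy algorithm is thus within about six percent of optimal, however many arms there are.

## 8 Discussion and conclusions

For a large class of correlated bandits, the optimal continuous-time strategy is the greedy one, and its performance can be read from a convex program. The feature of the two-armed problem that carries over is negative correlation. The prior still determines which arm leads, but there is no gain from planning beyond that.

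Our exact results concern the limit of small pulls. For pulls of fixed size exact optimality is false in general, and the factor in Theorem 6 is proved only for total regret over an unlimited horizon. A finite-horizon version that is uniform in the number of arms would be useful.

We also do not know whether (O1), imposed at every state, implies the second condition of Theorem 5. If it does, the phase diagram is described by (O1) alone and is the same for every discount rate.
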